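# A Short Proof of the Reeves–Gastpar Sampling Bound for Partial Support Recovery

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Reeves and Gastpar gave an explicit sampling rate above which maximum likelihood (ML) decoding finds all but a prescribed fraction of the support of a sparse signal, at a fixed and sufficiently large signal-to-noise ratio (SNR). Their setting is linear sparsity with a Gaussian sampling matrix and Gaussian noise. Their proof separates residuals by a threshold and uses upper and lower chi-squared large deviations. This paper proves the same bound, for stochastic and non-stochastic signals, with no threshold and no tail estimates. One Gaussian integral bounds the expected total likelihood of the bad supports, and the Cauchy–Schwarz inequality turns this into an explicit error exponent. A short proof that perfect recovery fails at bounded SNR in the same setting is also included.

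## I. INTRODUCTION

Suppose that a signal $x\in\mathbb R^n$ with $k$ non-zero entries is observed through $m$ noisy random projections, and that the positions of those entries are to be found. For Gaussian projections and noise, with $k$ and $m$ proportional to $n$, Reeves and Gastpar [1] showed that bounded SNR rules out perfect recovery but permits recovery with a small fraction of errors. Their main result [1, Theorem 3] gives a sufficient sampling rate for the second task.

The denominator of that rate is $\log\gamma+1/\gamma-1$, where $\gamma>1$ measures the signal energy that a wrong support misses. This expression is a chi-squared rate function, so it appears to call for a sharp tail bound at every level of distortion. However,

$$\log(2+\gamma)-1>\log\gamma+1/\gamma-1\qquad(\gamma\ge 1),$$

and the term $\log(2+\gamma)$ comes from the plain *mean* of a likelihood. This observation is the basis of the paper, which contains two proofs.

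- **Fractional recovery from a first moment.** We prove [1, Theorem 3] with the same estimator, the same constants and exponential reliability. The only probabilistic fact used about a wrong support is its expected likelihood. The resulting bound is explicit at every $n$ and allows equality in the rate condition.
- **Perfect recovery from two hypotheses.** We prove the companion result [1, Theorem 1] by moving one small entry to a neighboring position. This is independent of the main proof.

The necessary condition for fractional recovery [1, Theorem 2] is not treated here. Section II sets up the problem and reviews earlier arguments, Section III states the theorems, and Section IV proves them.

## II. PROBLEM FORMULATION AND RELATED WORK

We use the model of [1]. The samples are

$$y=\Phi x+w, \tag{1}$$

where $\Phi\in\mathbb R^{m\times n}$ has i.i.d. $\mathcal N(0,1/n)$ entries, $w\sim\mathcal N(0,\sigma^2I_m)$, and $x,\Phi,w$ are independent. The support $K$ of $x$ has $k$ elements. The sparsity $\Omega=k/n\in(0,1)$ and the sampling rate $\rho=m/n$ are fixed. Logarithms are natural.

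The support is uniformly distributed and independent of the list of non-zero values, which are placed on it from left to right. A non-stochastic signal class $\mathcal X_n$ specifies a set of such lists, and a stochastic class specifies a distribution on them. The proof of the sufficient condition works conditionally on $x$ and does not use the distribution of $K$.

### A. Related Work

The closest argument is the original one, outlined in [1] and given in full in [2]. It introduces a threshold and bounds the upper tail of the true support's residual. It then sums the lower tails of the wrong supports' residuals, and chooses the threshold so that both contributions decay. Reeves and Gastpar later obtained a sharper sufficient condition [3], which we do not reprove.

Wainwright [4] analyzed the same decoder for perfect recovery using chi-squared tail bounds. Akçakaya and Tarokh [5] used such bounds for a typicality decoder, including for partial recovery. Rahnama Rad [6] applied Gaussian integrals to pairs of supports, through the spectrum of a difference of projections. Kowshik and Polyanskiy [7] studied a related decoder using beta and non-central chi-squared distributions.

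We keep two ingredients of [1], also found in [5]: the distribution of a residual and the count of supports by overlap. Bounding an error indicator by a fractional power of a sum of likelihood ratios is Gallager's idea [8], and has been used for support recovery in, for example, [9]. The Gaussian integral below is the standard one behind chi-squared Chernoff bounds. Our contribution is to notice that one fixed value of its parameter serves for all wrong supports and already yields the whole of [1, Theorem 3].

For perfect recovery we use Le Cam's two-point method [10]. Stronger necessary conditions for ML decoding appear in [11].

### B. Partial Support Recovery

An estimator knows $(y,\Phi,k)$ and returns a set $\hat K$ of size $k$. The distortion of a set $U$ of size $k$ is $d(K,U)=|K\setminus U|$. Given a fractional distortion $\alpha$, we call $U$ *bad* if $d(K,U)>\alpha k$.

Let $P_e(\alpha,\mathcal X_n)$ be the probability that $\hat K$ is bad, in the worst case over a non-stochastic class and on average over a stochastic one. The estimator is *asymptotically reliable* if $P_e$ decays exponentially in $n$. It is *asymptotically unreliable* if $P_e$ is bounded away from zero for large $n$.

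### C. ML Estimation

Let $\Phi_U$ consist of the columns indexed by $U$, and let $\Pi_U$ be the projection onto the orthogonal complement of their span. Up to a constant factor, the likelihood of $U$, maximized over the unknown values, is

$$L_U=\exp\left(-\frac{\|\Pi_Uy\|^2}{2\sigma^2}\right).$$

The estimator $\hat K_{\rm ML}$ maximizes $L_U$ over all sets of size $k$. Ties may be broken arbitrarily.

## III. RESULTS

### A. Definitions

Fix $\alpha\in(0,1-\Omega)$. The normalized energy in the weakest fraction $u$ of the non-zero entries is

$$\gamma(u,x)=\min_{T\subseteq K,\ |T|\ge uk}\ \frac{\|x_T\|^2}{n\sigma^2}.$$

A bounded function $\gamma(u)$ on $[\alpha,1-\Omega]$, not depending on $n$, is an *energy bound* for $\mathcal X$ if, for each $u$,

$$\gamma(u,x)\ge\gamma(u). \tag{2}$$

For a non-stochastic class, (2) must hold for every signal. For a stochastic class, it must hold with probability at least $1-2e^{-cn}$, for a constant $c>0$.

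In the notation of [1], $\gamma(u,x)=\mathrm{SNR}(x)\,u\,g(u,x)$, where $\mathrm{SNR}(x)=\|x\|^2/(n\sigma^2)$. That paper assumes separate lower bounds $\mathrm{SNR}(\mathcal X)$ and $g(u,\mathcal X)$ on the two factors, each failing with probability at most $e^{-cn}$ in the stochastic case. Its function $\mathrm{SNR}(\mathcal X)\,u\,g(u,\mathcal X)$ is at most $\mathrm{SNR}(\mathcal X)$ and is therefore an energy bound.

With $h(p)=-p\log p-(1-p)\log(1-p)$, set

$$h(\Omega,u)=\Omega\,h(u)+(1-\Omega)\,h\!\left(\frac{\Omega u}{1-\Omega}\right).$$

Note that $h(\Omega,1-\Omega)=h(\Omega)$. Finally, $Q$ denotes the standard Gaussian tail function.

### B. Sampling Rate vs. Fractional Distortion

We begin with perfect recovery.

**Theorem 1.** *Let $\beta<\infty$ and $p>0$. In model (1), suppose that $\min_{i\in K}x_i^2\le\beta\sigma^2$ with probability at least $p$ under a stochastic class $\mathcal X_n$, or for some member of a non-stochastic class (in which case put $p=1$). Then every estimator satisfies*

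$$P_e(0,\mathcal X_n)\ge p\,(1-\Omega)\,Q\big(\sqrt{\rho\beta/2}\big).$$

The assumption $\beta_L(\mathcal X)<\infty$ of [1, Theorem 1] gives this hypothesis for all large $n$, with fixed $\beta$ and $p$. So does a uniform bound on $\mathrm{SNR}(x)$. Every estimator is then asymptotically unreliable.

The main result is the following.

**Theorem 2 (Sufficient Conditions).** *In model (1), let $0<\alpha<1-\Omega$, and let $\gamma$ be an energy bound for $\mathcal X$ with $\gamma(u)>1$ on $[\alpha,1-\Omega]$. If*

$$\rho\ \ge\ \Omega+\sup_{u\in[\alpha,1-\Omega]}\ \frac{2h(\Omega,u)}{\log\gamma(u)+1/\gamma(u)-1}, \tag{3}$$

*then $\hat K_{\rm ML}$ is asymptotically reliable. More precisely, with $\delta=(\log 3-1)/\sup_u\gamma(u)>0$,*

$$P_e(\alpha,\mathcal X_n)\le\sqrt k\,\big[(1+\delta)e^{-\delta}\big]^{(m-k)/4}+\varepsilon_n, \tag{4}$$

*where $\varepsilon_n=0$ for a non-stochastic class and $\varepsilon_n=2ke^{-cn}$ for a stochastic class.*

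Taking $\gamma(u)=\mathrm{SNR}(\mathcal X)\,u\,g(u,\mathcal X)$ and strict inequality in (3) gives [1, Theorem 3]. There the condition $\gamma>1$ is written only at $u=\alpha$, the bound being implicitly non-decreasing in $u$, as $\gamma(u,x)$ is.

### C. Illustration of Results

If all non-zero entries satisfy $|x_i|\ge x_{\min}$, then $\gamma(u)=Su$ is an energy bound, where $S=\Omega x_{\min}^2/\sigma^2$. For any fixed $\alpha\in(0,1-\Omega)$ and $\rho>\Omega$, the hypotheses of Theorem 2 hold once $S$ is a large enough constant. For the same $S$, Theorem 1 excludes perfect recovery over this class.

## IV. ANALYSIS

### A. Proof of Theorem 1

Fix a list of values $(v_1,\dots,v_k)$ and an index $j$ with $v_j^2\le\beta\sigma^2$. Let $e(K)$ be the error probability when the list is placed on $K$.

Call $K$ *movable* if the position just after its $j$th element exists and is vacant. Let $K'$ be the result of moving that element there. The $k+1$ gaps of a uniform support are exchangeable, and the first is non-empty with probability $1-\Omega$. Hence a fraction $1-\Omega$ of the supports are movable.

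The signals $x,x'$ on $K,K'$ satisfy $\mathbb E\|\Phi(x-x')\|^2=2\rho v_j^2\le2\rho\beta\sigma^2$. Given $\Phi$, the sum of the two error probabilities in testing $x$ against $x'$ is minimized by choosing the nearer mean. Since $Q$ is convex and decreasing on $[0,\infty)$,

$$e(K)+e(K')\ge2\,\mathbb E\,Q\!\left(\frac{\|\Phi(x-x')\|}{2\sigma}\right)\ge2Q\big(\sqrt{\rho\beta/2}\big).$$

Sum over movable $K$. The map $K\mapsto K'$ is injective, so each support occurs at most twice on the left. The average of $e(K)$ is therefore at least $(1-\Omega)Q(\sqrt{\rho\beta/2})$. For a stochastic class, averaging over the list gives the factor $p$. ∎

### B. Proof of Theorem 2

Put $\nu=m-k$, which is positive by (3). For each integer $a$ with $\alpha k<a\le k$, let $u_a=\min\{a/k,\,1-\Omega\}$. Except with probability at most $\varepsilon_n$, the signal satisfies (2) at every $u_a$. Fix such a signal, and define the total bad likelihood

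$$Z=\sum_{U\text{ bad}}L_U .$$

*1) One Gaussian integral.* Let $s_U=\|x_{K\setminus U}\|^2/(n\sigma^2)$. Then $\Pi_Uy=\Pi_Uz$, where

$$z=\Phi_{K\setminus U}\,x_{K\setminus U}+w\sim\mathcal N\big(0,\sigma^2(1+s_U)I_m\big).$$

The projection $\Pi_U$ is independent of $z$ and almost surely has rank $\nu$. For a standard Gaussian $G$ and $t>-1$, we have $\mathbb E\,e^{-tG^2/2}=(1+t)^{-1/2}$. Applying this in each of the $\nu$ coordinates gives, for $0<\theta<1$,

$$\mathbb E\,L_U=(2+s_U)^{-\nu/2},\qquad \mathbb E\,L_K^{-\theta}=(1-\theta)^{-\nu/2}. \tag{5}$$

*2) The mean of $Z$.* Each bad set with $d(K,U)=a$ has $s_U\ge\gamma(u_a)$. The number of these sets is

$$\binom ka\binom{n-k}a\le e^{nh(\Omega,u_a)}. \tag{6}$$

Indeed, if $a/k\le1-\Omega$, apply $\binom Nj\le e^{Nh(j/N)}$ to both factors. Otherwise bound the number by $\binom nk\le e^{nh(\Omega)}$.

By convexity, $3^t\le1+2t$ on $[0,1]$. Taking $t=1/\gamma(u)$, and then using (3) and the definition of $\delta$, gives

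$$\log\big(2+\gamma(u)\big)\ \ge\ \log\gamma(u)+\frac{\log3}{\gamma(u)}\ \ge\ \frac{2n\,h(\Omega,u)}{\nu}+1+\delta. \tag{7}$$

Combining (5)–(7),

$$\mathbb E\,Z\le\sum_{\alpha k<a\le k}e^{nh(\Omega,u_a)}\big(2+\gamma(u_a)\big)^{-\nu/2}\le k\,e^{-\nu(1+\delta)/2}. \tag{8}$$

*3) Cauchy–Schwarz.* If $\hat K_{\rm ML}$ is bad, then $Z\ge L_K$. Take $\theta=\delta/(1+\delta)$. By Cauchy–Schwarz, concavity of $t\mapsto t^\theta$, (5) and (8),

$$\mathbb P\{Z\ge L_K\}^2\le\Big(\mathbb E\big[(Z/L_K)^{\theta/2}\big]\Big)^2\le(\mathbb E\,Z)^\theta\ \mathbb E\,L_K^{-\theta}\le k\,e^{-\nu\delta/2}(1+\delta)^{\nu/2}.$$

This proves (4). The bound decays exponentially because $1+\delta<e^{\delta}$ and $\nu=(\rho-\Omega)n$. ∎

*Remark.* Asymptotic reliability also holds if $c$ is allowed to depend on $u$, or if only $k/n\to\Omega$ and $m/n\to\rho$. Round each $u_a$ down to a fixed finite grid in $[\alpha,1-\Omega]$ containing both endpoints. Then (2) is needed at only finitely many points. By uniform continuity of the binary entropy, for a fine enough grid and large $n$, the changes in (6) and (7) cost at most a factor $e^{\nu\delta/4}$ in (8). Step 3 then applies with $\delta/2$ in place of $\delta$.
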